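# Minimax Treatment Effects Estimation and Inference with Dense Instruments and Dense Controls in Fixed Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a constant treatment effect can be estimated by instrumental variables when neither the first stage nor the controls are sparse. The design is fixed and arbitrary, and either set of regressors may outnumber the observations. Errors are independent and heteroskedastic, with known moment bounds. The first stage satisfies one quadratic inequality, such as a lower bound on a ridge-penalized concentration parameter. The control coefficients lie in a possibly unbounded ellipsoid.

For an effect in $[-1,1]$, the minimax risk equals an explicit index of the design up to universal constants, at every sample size. This gives a necessary and sufficient condition for uniform consistency. For Gaussian errors, we find the exact asymptotic length of the shortest equal-tailed fixed-length confidence interval as that length tends to zero. A two-step ridge estimator attains it, with a diagonal correction in place of sample splitting. The exact result needs either a bound on ridge leverages or a slowly vanishing bound on endogeneity, and it allows bounded control coefficients to depend on the realized treatments. For Gaussian designs of proportional dimension, we locate a sharp transition from root-$n$ estimation to inconsistency, conditionally on the design.

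## 1 Introduction

Instrumental variables (IV) studies often use many instruments together with many controls, and there may be no reason to expect either set of coefficients to be sparse. Three errors then interact. The first stage is estimated with noise, that noise is correlated with the structural error, and regularization leaves part of the effect of the controls in the outcome.

Chen, Feng, Galvao and Ge (2025) draw attention to this interaction. They observe that partialling out many controls destroys the orthogonality on which the ridge jackknife of Hansen and Kozbur (2014) relies. They propose instead to split the sample and use ridge regression in both steps. Their inference theory assumes homoskedasticity. Their proofs also use a lower bound on the sample Gram matrix of the controls, which requires at least as many observations as controls in the second subsample. Their work raises three questions. For which designs can the effect be estimated? What is the best possible accuracy? Is two-step ridge regression the right way to reach it?

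Existing optimality results treat the instruments and the controls separately. With fewer instruments than observations and no controls, Mikusheva and Sun (2022) find the condition for consistent testing in balanced designs. Chamberlain (2007) and Chioda and Jansson (2009) obtain optimality from rotational invariance under homoskedasticity. Jackknife estimators that accommodate many controls are developed by Kolesár (2013), Chao, Swanson and Woutersen (2023), and Kolesár, Min, Wang and Zhang (2026). These estimators need fewer regressors than observations, and the optimality shown in the last paper is within a class of unbiased quadratic corrections. For regression with bounded dense controls, Li and Müller (2021) and Armstrong, Kolesár and Kwon (2020) develop efficient procedures. The latter build on Donoho (1994), whose theory requires a convex set of means. An unknown first stage removes that convexity.

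This paper answers the three questions conditionally on the design, for a first stage restricted by one quadratic inequality and errors with known moment bounds.

Theorem 1 gives the minimax risk over all estimators, up to universal constants, when the control coefficients lie in an ellipsoid. It has no condition on dimensions, eigenvalues or leverages. It also covers other convex classes of control effects, at the cost of a geometric factor that cannot be removed.

Theorem 2 gives the exact asymptotic constant for equal-tailed fixed-length confidence intervals, under Gaussian errors and a condition on either leverage or endogeneity. Coverage is required even when the control coefficients depend on the realized treatments; this makes no difference if they are unrestricted. The optimal estimator has the two-step ridge form of Chen et al. (2025). It uses the whole sample, and subtracts from each fitted treatment a multiple of its own first-stage residual.

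To our knowledge, these are the first matching upper and lower bounds for arbitrary fixed designs in which both sets of regressors may exceed the sample size. Convex duality and Gaussian least favorable priors are familiar from Pinsker (1980), Ingster and Suslina (2003), and Juditsky and Nemirovski (2020). The obstacle here is that, in an arbitrary design, the Gaussian prior need not concentrate on the parameter space. We show that it can be conditioned on that space, because the outcome reveals little about any given first-stage event once the treatments are known.

Section 2 gives the model and Section 3 the estimator. Sections 4 and 5 treat estimation and inference. Section 6 applies the results to Gaussian designs, and Section 7 concludes. Proofs are in the Appendix.

## 2 Model

We observe $y,d\in\mathbb R^n$ satisfying
$$
y=\alpha d+b+\varepsilon,\qquad d=a+v,\qquad a=Z\theta . \tag{1}
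$$
The scalar $\alpha$ is the treatment effect. The fixed $n\times p_z$ matrix $Z$ contains the first-stage regressors, which normally include the $n\times p_x$ matrix $X$ of controls. The vector $b$ is the effect of the controls on the outcome.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{dg}(A)=\sum_i|A_{ii}|$. The projections on the column spaces are $P_Z$ and $P_X$, and $M_0=I-P_X$.

The first stage belongs to
$$
\mathcal A=\{Z\theta:\theta^\top G\theta\ge\mu^2\},
$$
where $\mu>0$ and $G$ is any symmetric matrix. The leading example is
$$
\theta^\top G\theta=\|M_0Z\theta\|^2-\lambda\|\theta\|^2. \tag{2}
$$
For $\lambda=0$ this is the usual concentration parameter. A positive $\lambda$ requires the signal to exceed its ridge penalty, which remains informative when $p_z>n$. If $M_0=0$, another measure of strength, such as its population counterpart, can replace the first term.

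The vector $b$ belongs to a set $\mathcal B$. The leading example is the ellipsoid
$$
\mathcal B=\{X\gamma:\|\gamma\|_L\le1\},\qquad \|\gamma\|_L^2=\gamma^\top L\gamma,\quad L\succeq0 . \tag{3}
$$
A multiple of the identity gives a bound on $\|\gamma\|$, as in Chen et al. (2025). The choice $L=0$ leaves $\gamma$ unrestricted.

## 3 The estimator

Two-stage least squares, jackknife IV and split-sample ridge IV with given penalties all have the form $d^\top Ay/d^\top Ad$. The numerator of the estimation error is
$$
d^\top A(b+\varepsilon)=a^\top Ab+a^\top A\varepsilon+v^\top Ab+v^\top A\varepsilon .
$$
We measure its size by
$$
N(A;a,b)=|a^\top Ab|+\operatorname{dg}(A)+\big(\|A^\top a\|^2+\|Ab\|^2+\|A\|_F^2\big)^{1/2}.
$$
The three terms are regularization bias, own-observation bias and sampling error. The index of the design is
$$
r=\inf_{A\in\mathbb R^{n\times n}}r(A),\qquad r(A)=\sup_{a\in\mathcal A,\ b\in\mathcal B}\frac{N(A;a,b)}{a^\top Aa}, \tag{4}
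$$
where the ratio is $+\infty$ if $a^\top Aa\le0$. The sublevel sets of $r(A)$ are convex.

To protect against a small denominator, we use
$$
\widehat\alpha_A=\frac{(d^\top Ad)(d^\top Ay)+(Ad)^\top Ay}{(d^\top Ad)^2+\|Ad\|^2}, \tag{5}
$$
truncated to $[-1,1]$, with $0/0=0$.

## 4 Theoretical results

### 4.1 Assumptions

**Assumption 1.** The set $\mathcal A$ is nonempty. The set $\mathcal B\subset\mathbb R^n$ is nonempty, closed, convex and symmetric about zero.

**Assumption 2.** The pairs $(\varepsilon_i,v_i)$ are independent and have mean zero. Their covariance matrices satisfy $\Omega_i\preceq I_2$, and $\mathrm E\varepsilon_i^4,\mathrm Ev_i^4\le3$.

The error distributions are unknown and may vary with $i$. Other known moment bounds reduce to these by a change of units.

Let $\|\cdot\|_{\mathcal B}$ be the gauge of $\mathcal B$. Define $\chi$ as the smallest number at least one such that
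$$
\mathrm E\Big\|\sum_j\sqrt{w_j}\,g_jb_j\Big\|_{\mathcal B}\le\chi
$$
for all finite families $b_j\in\mathcal B$ and probability weights $w_j$, where the $g_j$ are independent standard normals. This is a version of the Gaussian type 2 constant. Standard Gaussian moment bounds give the following values.

- Every ellipsoid (3) has $\chi=1$.
- A bound on $\|\gamma\|_q$, with $2\le q<\infty$, gives $\chi\le\sqrt q$.
- A set defined by $k$ inequalities $|u_j^\top b|\le1$ has $\chi\le\sqrt{2\log(2k)}$. Bounded or Lipschitz control functions $b_i=f(X_i)$ thus have $\chi=O(\sqrt{\log n})$.

### 4.2 Minimax results

Let $\mathcal R=\inf_{\widehat\alpha}\sup\mathrm E|\widehat\alpha-\alpha|$. The infimum is over all estimators. The supremum is over $|\alpha|\le1$, nonrandom $a\in\mathcal A$ and $b\in\mathcal B$, and errors satisfying Assumption 2.

**Theorem 1.** *Under Assumptions 1 and 2, for every $n$ and every design,*
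$$
\frac{c_0}{\chi}\min(1,r)\ \le\ \mathcal R\ \le\ \min(1,10r),
$$
*where $c_0>0$ is a universal constant. The estimator (5) has maximal risk at most $10\,r(A)$.*

**Corollary 1.** *Along any sequence of such models with bounded $\chi$, a uniformly consistent estimator exists if and only if $r\to0$. The minimax risk is $O(n^{-1/2})$ if and only if $r=O(n^{-1/2})$.*

Both bounds concern the same classes $\mathcal A$ and $\mathcal B$. This matters because, as Section 6 shows, a small change in $\lambda$ can change the rate. We have not optimized $c_0$, and the proof gives $10^{-9}$.

The factor $\chi$ is necessary. For approximately sparse controls, the index (4) can overstate the minimax risk by a power of $n$.

**Proposition 1.** *Let $1\le q<2$. For all large $n$ there is a design in which $\mathcal B$ is an $\ell_q$ ball, $\chi\le n^{1/q-1/2}$, $r\ge1/2$, and $\mathcal R\le Cn^{1/2-1/q}$, with $C$ universal.*

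This contrasts with Gaussian regression, where affine estimators are nearly minimax over every convex class (Donoho, 1994). Type 2 plays a role here similar to its role in the extension theorem of Maurey (1974).

## 5 Inference

We now turn to exact constants.

**Assumption 3.** The pairs $(\varepsilon_i,v_i)$ are Gaussian, with $|\mathrm{Cov}(\varepsilon_i,v_i)|\le\kappa$. The set $\mathcal B$ is the ellipsoid (3), and $b$ may be any measurable function of $d$ with values in $\mathcal B$.

Since $\Omega_i\preceq I_2$, the value $\kappa=1/2$ places no further restriction on endogeneity. Allowing $b$ to depend on $d$ expresses the guarantee given by bias-aware intervals, which bound the bias for the realized instrument.

Fix $\beta\in(0,1/2)$ and let $z=\Phi^{-1}(1-\beta)$, where $\Phi$ is the standard normal distribution function. Let $\ell(\kappa)$ be the infimum of the numbers $\ell$ for which some estimator satisfies
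$$
P(\widehat\alpha>\alpha+\ell)\le\beta,\qquad P(\widehat\alpha<\alpha-\ell)\le\beta \tag{6}
$$
for all $\alpha\in\mathbb R$ and all models allowed by Assumptions 1–3. This is the criterion of Huber (1968). It is the half-length of the shortest equal-tailed fixed-length interval with coverage $1-2\beta$.

For $\eta>0$, let $M_\eta=I-X(X^\top X+\eta L)^+X^\top$ be the ridge residual matrix. For $\Psi\succeq0$ write $S=Z\Psi Z^\top$. For $\Delta>0$ and diagonal $D$, define
$$
F_\eta(\Psi,D)=\operatorname{tr}\big[M_\eta(\Delta S-D)(I+S)^{-1}(\Delta S-D)\big],
$$
$$
V_\eta(\Delta)=\inf\big\{F_\eta(\Psi,D):\ \Psi\succeq0,\ \operatorname{tr}(G\Psi)\ge\mu^2,\ \|D\|\le\kappa\big\}. \tag{7}
$$
This is a convex program. Finally, set
$$
U(\Delta)=\sup_{\eta>0}\{V_\eta(\Delta)-\eta\},\qquad \Delta_*=\inf\{\Delta>0:U(\Delta)\ge z^2\}.
$$

The program supplies the tuning parameters. Take $\Delta=\Delta_*$ and choose $\eta$ with $V_\eta(\Delta_*)-\eta\ge z^2-1/n$. Let $(\Psi,D)$ solve (7), and put $H=S(I+S)^{-1}$. If the infimum is not attained, add $\omega\operatorname{tr}\Psi$ to the objective and take a limit point of $(H,D)$ as $\omega\downarrow0$. When $\Psi$ is invertible, $H=Z(Z^\top Z+\Psi^{-1})^{-1}Z^\top$ is a generalized ridge hat matrix.

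The estimator has two steps:
$$
\widehat d=Hd-\Delta_*^{-1}D(d-Hd),\qquad \widetilde\alpha=\frac{\widehat d^{\,\top}M_\eta y}{\widehat d^{\,\top}M_\eta d}. \tag{8}
$$
It equals $d^\top Ay/d^\top Ad$ with $A=\{\Delta_*H-(I-H)D\}M_\eta$. As a safeguard, if $\|Ad\|>\sqrt{\Delta_*+\kappa}\,|d^\top Ad|$, we set $\widetilde\alpha=(Ad)^\top Ay/\|Ad\|^2$ instead.

**Theorem 2.** *Consider any sequence of designs and classes under Assumptions 1–3. Suppose that $\kappa=\kappa_n\to0$ and $\Delta_*/\kappa_n\to0$.*

*(i) We have $\ell(\kappa_n)/\Delta_*\to1$. For every $\iota>0$ and all large $n$, the estimator $\widetilde\alpha$ satisfies (6) with $\ell=(1+\iota)\Delta_*$.*

*(ii) Suppose also that, for a constant $c>0$,*
$$
\max_i\{H_{ii}+(I-M_\eta)_{ii}\}\le1-c. \tag{9}
$$
*Then $A$ has zero diagonal for large $n$, and the restriction on endogeneity can be dropped: $\ell(1/2)/\Delta_*\to1$, and the same estimator attains this bound.*

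*(iii) If $L=0$, both conclusions also hold when $b$ is required to be nonrandom.*

In part (ii), $\kappa_n$ is only a tuning constant. If the value of $\Delta_*$ at $\kappa=1/2$ tends to zero, its square root is an admissible $\kappa_n$. Condition (9) concerns the regularized fits and can be checked before seeing $(y,d)$. A sufficient condition is $(P_Z)_{ii}+(P_X)_{ii}\le1-c$, but (9) itself does not require $p_z<n$ or $p_x<n$.

**Remark 1.** Suppose $Z$ has rank $K\le n/2$, $(P_Z)_{ii}=K/n$, $G=Z^\top Z$, $L=I$ and $XX^\top=xI$. For $\Delta\le\kappa$, the first-order conditions of (7) hold at $S=(\mu^2/K)P_Z$ with $D$ a multiple of $I$. Under the conditions of Theorem 2 they give
$$
\Delta_*=(z+\sqrt x)\,\frac{\sqrt{\mu^2+nK/(n-K)}}{\mu^2}.
$$
At $x=0$ this is $z$ times the LIML standard error of Bekker (1994) for $\Omega_i=I_2$. With nonrandom $b$ and $\mu\ge1$, the matrix $P_Z-K(I-P_Z)/(n-K)$ gives $r\le C\{(1+\sqrt x)/\mu+\sqrt K/\mu^2\}$. Allowing bounded coefficients to depend on $d$ can therefore change the rate when instruments are weak. Theorem 1 covers the nonrandom case.

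## 6 Application to Gaussian designs

We apply Theorem 1 in the proportional regime of Chen et al. (2025). Let the rows of $Z=[Z_1,X]$ be independent $N(0,\Sigma)$, with the eigenvalues of $\Sigma$ bounded above and away from zero. Let $p_x/n\to\tau_x>0$ and $p_z/n\to\tau_z<\infty$. Take $\mathcal B=\{X\gamma:\|\gamma\|\le1\}$ and $\mu^2=n$. The risk $\mathcal R$ is computed conditionally on $Z$.

**Theorem 3.** *In this setting, let Assumptions 1 and 2 hold and fix $\iota\in(0,1)$. The lower bounds below hold with probability tending to one, for a constant $c>0$.*

*(i) If $\tau_z<1$ and $G$ is given by (2) with $\lambda\ge0$, then $\mathcal R=O_p(n^{-1/2})$.*

*(ii) If $\tau_x<1<\tau_z$ and $G$ is given by (2), set*
$$
\lambda_*=\frac{n-p_x}{\operatorname{tr}\{M_0(ZZ^\top)^{-1}\}}.
$$
*Then $\mathcal R=O_p(n^{-1/2})$ if $\lambda\ge(1+\iota)\lambda_*$, whereas $\mathcal R\ge c$ if $0\le\lambda\le(1-\iota)\lambda_*$.*

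*(iii) If $\tau_x>1$, then $\mathcal R\ge c$ for every $G$ such that $\mathcal A$ contains a vector of norm at most $C\sqrt n$, where $C$ is fixed.*

Part (i) is the classical rate. Parts (ii) and (iii) show that an excess of instruments is compatible with root-$n$ estimation above a sharp threshold, while an excess of well-conditioned controls is not.

The worst-case coefficients here may depend on the realized design. Fixing the coefficients before the design is drawn is a different problem. For regression it is studied by Kong and Valiant (2018), Chen, Liu and Mukherjee (2024), and Lu (2026). Theorem 3 gives no lower bound for that problem.

## 7 Conclusion

With a quadratically restricted first stage and ellipsoidal control coefficients, the index (4) determines the attainable accuracy of IV estimation in every fixed design. Under the conditions of Theorem 2, ridge regression in both steps is asymptotically optimal once sample splitting is replaced by a diagonal correction.

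The procedures require the parameter classes and a bound on the error scale to be specified. Adaptation to these inputs remains open, as do exact constants for nonrandom bounded control coefficients and for non-Gaussian errors.

## A Appendix

### A.1 Proof of Theorem 1

**Upper bound.** Fix $A$ with $r(A)<\infty$. Write $N=N(A;a,b)$, $e=b+\varepsilon$ and $J(x)=(d^\top Ax,Ax)\in\mathbb R^{n+1}$. Before truncation, (5) is the least squares coefficient of $J(y)$ on $J(d)$. Hence
$$
|\widehat\alpha_A-\alpha|\,\|J(d)\|\le\|J(e)\|.
$$
Separating diagonal and off-diagonal terms shows that $v^\top A\varepsilon$ and $v^\top Av$ have $L^2$ norm at most $\sqrt2\|A\|_F+\sqrt3\operatorname{dg}(A)$. Thus $\mathrm E(d^\top Ae)^2\le4N^2$ and $\mathrm E\|J(e)\|^2\le5N^2$.

Let $\xi=|v^\top Aa|/\|Aa\|$, so that $\mathrm E\xi^2\le1$. Expanding $d^\top Ad$ and using $\|Aa\|\le\|Ad\|+\|Av\|$ gives
$$
a^\top Aa\le\sqrt{1+\xi^2}\,\|J(d)\|+\xi\|Av\|+|a^\top Av|+|v^\top Av|.
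$$
The last three terms have total expectation at most $3N$. Multiply by $|\widehat\alpha_A-\alpha|\le2$ and take expectations:
$$
a^\top Aa\;\mathrm E|\widehat\alpha_A-\alpha|\le(\sqrt{10}+6)N\le10N.
$$
The zero estimator gives $\mathcal R\le1$.

**Lower bound.** Fix $0<\Delta<\min(1,r)$.

*Step 1: duality.* For $a\in\mathcal A$ and $b\in\mathcal B$, let
$$
f_{a,b}(A)=a^\top Ab+\operatorname{dg}(A)+\big(\|A^\top a\|^2+\|Ab\|^2+\|A\|_F^2\big)^{1/2}-\Delta a^\top Aa.
$$
These functions are convex and positively homogeneous. Since $\Delta<r$ and $\mathcal B$ is symmetric, one of them is positive at each $A\ne0$. By compactness of the unit sphere, finitely many pairs $(a_j,b_j)$ suffice. Write $a_j=Z\theta_j$ with $\theta_j^\top G\theta_j\ge\mu^2$.

If the maximum of finitely many convex functions is nonnegative everywhere, so is some convex combination of them (Fan, Glicksberg and Hoffman, 1957). Let $w_j$ be its weights, and put
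$$
S=\sum_jw_ja_ja_j^\top,\qquad T=\sum_jw_jb_jb_j^\top,\qquad S_{ab}=\sum_jw_ja_jb_j^\top .
$$
By Jensen's inequality, for every $A$,
$$
\operatorname{tr}\{A^\top(\Delta S-S_{ab})\}\le\operatorname{dg}(A)+\|(I+S)^{1/2}A(I+T)^{1/2}\|_F .
$$
The right side is the support function of a sum of two compact convex sets. Therefore
$$
\Delta S-S_{ab}=D+\Xi,\qquad \|(I+S)^{-1/2}\Xi(I+T)^{-1/2}\|_F\le1, \tag{10}
$$
with $D$ diagonal and $\|D\|\le1$.

*Step 2: two priors.* Let $(\theta,b^\circ)=\sum_j\sqrt{w_j}\,g_j(\theta_j,b_j)$, and let $b'$ be an independent copy of $b^\circ$. Let $v,\zeta$ be $N(0,I/4)$, independent of each other and of these variables. Put $s=10^{-3}/\chi$ and $t=10^{-3}s$. Under the sign $\pm$, set
$$
\alpha=\pm t\Delta,\qquad b=\mp tb^\circ+sb',\qquad\varepsilon=\mp t(\Delta I+4D)v+\zeta .
$$
The errors satisfy Assumption 2, and
$$
y=\pm t(\Delta a-b^\circ-4Dv)+sb'+\zeta .
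$$
Let $P_\pm$ be the resulting Gaussian laws of $(d,y)$. The marginal laws of $d$ and of $y$ do not depend on the sign; let $P_0$ be their product. We have
$$
\mathrm{Cov}(d,y)=\pm t\Xi,\qquad \mathrm{Var}(d)\succeq(I+S)/4,\qquad \mathrm{Var}(y)\succeq s^2(I+T).
$$
By (10), the canonical correlations $\rho_k$ satisfy $\sum_k\rho_k^2\le(2t/s)^2$. The Kullback–Leibler divergence of $P_\pm$ from $P_0$ is $-\frac12\sum_k\log(1-\rho_k^2)\le\sum_k\rho_k^2$. Pinsker's inequality gives $\|P_\pm-P_0\|_1\le3t/s$.

*Step 3: restriction to the parameter space.* Let $\mathcal E=\{\theta^\top G\theta\ge\mu^2\}$ and $\pi(d)=P(\mathcal E\mid d)$. Lemma A.1 gives $P(\mathcal E)\ge1/60$. Markov's inequality gives $P(b\notin\mathcal B)\le(t+s)\chi$. Also,
$$
y-\alpha d=\mp t\{b^\circ+(\Delta I+4D)v\}+(sb'+\zeta).
$$
The first term has covariance at most $(2.5t)^2(I+T)$. The second is independent of $(\theta,b^\circ,v)$ and has covariance at least $s^2(I+T)$. So Lemma A.2 applies with $\rho=2.5t/s$.

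Let $Q_\pm$ be the subprobability laws of $(d,y)$ on $\mathcal E\cap\{b\in\mathcal B\}$. Then
$$
\|Q_\pm-\pi P_0\|_1\le(t+s)\chi+1.25\,t/s+3t/s<0.0053 .
$$
Hence $\int\min(dQ_+,dQ_-)\ge1/60-0.0106>0.006$. The maximal risk of any estimator is at least
$$
\frac12\sum_\pm\int|\widehat\alpha\mp t\Delta|\,dQ_\pm\ge0.006\,t\Delta .
$$
Let $\Delta\uparrow\min(1,r)$. ∎

The first lemma is a fourth-moment bound of the kind used by He, Luo, Nie and Zhang (2008).

**Lemma A.1.** *A quadratic form in a centered Gaussian vector is at least its mean with probability at least $1/60$.*

*Proof.* The centered form is $Y=\sum_kc_k(g_k^2-1)$, and we may assume it is not identically zero. We have $\mathrm EY^4=48\sum c_k^4+12(\sum c_k^2)^2\le15(\mathrm EY^2)^2$. Hölder's inequality gives $(\mathrm E|Y|)^2\ge\mathrm EY^2/15$. Finally, $(\mathrm E|Y|)^2=4(\mathrm EY_+)^2\le4\,\mathrm EY^2\,P(Y\ge0)$. ∎

**Lemma A.2.** *Let $(\theta,d,x)$ be jointly Gaussian. Let $y=x+\zeta$, where $\zeta$ is a nondegenerate Gaussian vector independent of $(\theta,d,x)$. If $\mathrm{Var}(x\mid d)\preceq\rho^2\mathrm{Var}(\zeta)$, then every event $\mathcal E$ determined by $\theta$ satisfies*
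$$
\mathrm E|P(\mathcal E\mid d,y)-P(\mathcal E\mid d)|\le\rho/2 .
$$

*Proof.* Given $d$, any linear function of $y$ has correlation at most $\rho$ with any linear function of $\theta$. For jointly Gaussian vectors, the maximal correlation over square-integrable functions equals the maximal linear correlation (Kolmogorov and Rozanov, 1960). Thus $\mathrm{Var}\{P(\mathcal E\mid d,y)\mid d\}\le\rho^2\mathrm{Var}(1_{\mathcal E}\mid d)\le\rho^2/4$. ∎

### A.2 Proof of Proposition 1

With probability tending to one, a uniformly random subspace of dimension $\lfloor n/2\rfloor$ satisfies $\|x\|_1\ge c\sqrt n\|x\|$ for all its elements (Kashin, 1977; Szarek, 1978). With probability tending to one, its projection $P$ also satisfies $\|Pe_i\|\ge1/2$ for every coordinate vector $e_i$. Let $Z$ be an orthonormal basis of such a subspace. Take $G=I$, $\mu=n$, $X=I$ and $\mathcal B=\{b:\|b\|_q\le\mu\}$. The bound on $\chi$ follows from $\|x\|\le\|x\|_q\le n^{1/q-1/2}\|x\|$.

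Suppose $r(A)<\infty$, and put $u_i=Pe_i$. The pair $a=\mu u_i/\|u_i\|$, $b=\mu e_i$ gives $|u_i^\top Ae_i|\le2r(A)\,u_i^\top Au_i$. Both $\sum_iu_i^\top Ae_i$ and $\sum_iu_i^\top Au_i$ equal $\operatorname{tr}(PA)>0$. Hence $r(A)\ge1/2$.

A minimizer $\widehat\alpha$ of $\|y-\alpha' d\|_q$ over $\alpha'\in[-1,1]$ satisfies
$$
|\widehat\alpha-\alpha|\,\|a\|_q\le2\|b+\varepsilon\|_q+2\|v\|_q.
$$
The right side has expectation at most $6\mu$, while $\|a\|_q\ge c\mu n^{1/q-1/2}$. ∎

### A.3 Proof of Theorem 2

*Step 1: properties of the program.* Write $M=M_\eta$ and $\Gamma=(X^\top X+\eta L)^+X^\top$. The ridge normal equations give $x=Mx+X\Gamma x$, $X^\top M=\eta L\Gamma$, and
$$
x^\top Mx=\|Mx\|^2+\eta\|\Gamma x\|_L^2=\min_\gamma\{\|x-X\gamma\|^2+\eta\|\gamma\|_L^2\}. \tag{11}
$$
This expression is nondecreasing and concave in $\eta$, with derivative $\|\Gamma x\|_L^2$. Completing the square gives
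$$
F_\eta(\Psi,D)=\max_B\big\{2\operatorname{tr}[MB^\top(\Delta S-D)]-\operatorname{tr}[MB^\top(I+S)B]\big\}.
$$
The maximum is attained at $B=(I+S)^{-1}(\Delta S-D)=\Delta H-(I-H)D$. Hence $F_\eta$ is convex, and the expression in braces at this $B$ is its tangent affine function. Put $A=BM$ and $\delta=\Delta+\kappa$, so that $\|A\|\le\|B\|\le\delta$.

For $\omega>0$, the function $F_\eta+\omega\operatorname{tr}\Psi$ attains its minimum on the feasible set. The minimizer also minimizes the tangent function. Minimizing over $D$ gives
$$
D_{ii}A_{ii}=\kappa|A_{ii}|\quad\text{for all }i. \tag{12}
$$
Evaluating the tangent function at $\Psi'=\theta\theta^\top$, with $\theta^\top G\theta\ge\mu^2$, gives
$$
2\Delta a^\top Aa+\omega\|\theta\|^2\ge V_\eta(\Delta)+2\kappa\operatorname{dg}(A)+a^\top BMB^\top a+\operatorname{tr}(BMB^\top). \tag{13}
$$
Both relations hold with $\omega=0$ for the matrices in (8), directly or by passage to the limit.

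Next, $U$ is continuous. Showing the dependence on $\kappa$, we have $V_\eta(\Delta;\kappa)=\Delta^2V_\eta(1;\kappa/\Delta)$, and $V_\eta(1;\cdot)$ is finite and convex. So $V_\eta$ is continuous in $\Delta>0$. For any $a_0\in\mathcal A$, the choice $S=a_0a_0^\top$, $D=0$ gives $0\le V_\eta(\Delta)\le\Delta^2\|a_0\|^2$. Since $V_\eta$ is nondecreasing in $\eta$, the supremum defining $U$ is within $h$ of a maximum over a finite grid $\{h,2h,\dots\}$, locally uniformly in $\Delta$. Continuity follows. Hence $\Delta_*>0$ and $U(\Delta_*)=z^2$.

*Step 2: upper bound.* Take $\Delta=\Delta_*$ and an arbitrary sequence of admissible parameters. Put $z_n^2=z^2-1/n$ and
$$
\Lambda=\Delta a^\top Aa,\qquad\sigma^2=\|A^\top a\|^2+\|A\|_F^2,\qquad\bar\gamma^2=\mathrm E\|\Gamma B^\top(a+g)\|_L^2,
$$
where $g\sim N(0,I)$. By (11) and (13),
$$
\Lambda\ge\kappa\operatorname{dg}(A)+\tfrac12(z_n^2+\sigma^2+\eta+\eta\bar\gamma^2)\ge\kappa\operatorname{dg}(A)+z_n\sigma+\eta\bar\gamma. \tag{14}
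$$
In particular, $1$, $\sigma$ and $\sqrt\eta$ are all $O(\Lambda)$.

For every $b\in\mathcal B$, Step 1 gives
$$
|d^\top Ab|\le\eta\|\Gamma B^\top d\|_L,\qquad\|Ab\|\le\delta\sqrt\eta.
$$
The first bound is a $\delta\sqrt\eta$-Lipschitz function of $d$ with mean at most $\eta\bar\gamma$. By the Gaussian Poincaré inequality, it is at most $\eta\bar\gamma+o_p(\Lambda)$.

The variable $d^\top A\varepsilon$ has mean at most $\kappa\operatorname{dg}(A)$ in absolute value. Since $\mathrm{Var}(\varepsilon,v)\preceq I$, its centered version $Y$ has variance at most $\sigma^2$. After diagonalization,
$$
Y=\sum_k\{l_kg_k+c_k(g_k^2-1)\},\qquad \max_k|c_k|\le\delta=o(\Lambda).
$$
Its characteristic function shows that every subsequential limit of $Y/\Lambda$ is centered normal, possibly degenerate. With $e=b+\varepsilon$, inequality (14) now gives, for each fixed $\iota>0$,
$$
P\{\pm d^\top Ae>(1+\iota)\Lambda\}\le P(\pm Y>z_n\sigma+\iota\Lambda/2)+o(1)\le\Phi(-z-\iota z/2)+o(1). \tag{15}
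$$

For the denominator, $a^\top Av+v^\top Av=O_p(\sigma+\operatorname{dg}(A))=O_p(\Lambda/\kappa)=o_p(a^\top Aa)$. Also $v^\top Aa=O_p(\|Aa\|)$ and $\|Aa\|\le\|Ad\|+O_p(\sigma)$. Therefore
$$
d^\top Ad=(1+o_p(1))\,a^\top Aa+O_p(1)\|Ad\|. \tag{16}
$$
On the event $\|Ad\|\le\sqrt\delta|d^\top Ad|$, this implies $d^\top Ad=(1+o_p(1))\Lambda/\Delta$.

On the complementary event, (16) implies $\Lambda/\|Ad\|=O_p(\Delta/\sqrt\delta)$. Moreover,
$$
(Ad)^\top Ae=(Ad)^\top Ab+(Aa)^\top A\varepsilon+(Av)^\top A\varepsilon=O_p(\delta\Lambda\|Ad\|+\Lambda^2).
$$
The safeguard thus has error $O_p(\Delta\sqrt\delta+\Delta^2/\delta)=o_p(\Delta)$ on that event. Together with (15), this proves the upper bound in (i).

*Step 3: leverage.* Assume (9) and put $R=I-H$. We use diagonal dominance, as in Cattaneo, Jansson and Newey (2018). Since $R^2\preceq R$ and $M^2\preceq M$,
$$
\sum_{j\ne i}|R_{ij}M_{ij}|\le\{R_{ii}M_{ii}(1-R_{ii})(1-M_{ii})\}^{1/2}\le R_{ii}M_{ii}-c/2 .
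$$
The last step uses the arithmetic–geometric mean inequality and $R_{ii}+M_{ii}-1\ge c$. Now
$$
A_{ii}=\Delta(HM)_{ii}-\sum_jR_{ij}M_{ij}D_{jj}.
$$
At an index maximizing $|D_{ii}|$, relation (12) gives $0\le\Delta-c\|D\|/2$. Hence $\|D\|<\kappa$ for large $n$, and (12) forces $\operatorname{dg}(A)=0$. Step 2 then makes no use of the bound on $\mathrm{Cov}(\varepsilon_i,v_i)$. Since $\ell(1/2)\ge\ell(\kappa_n)$, part (ii) follows once the lower bound in (i) is proved.

*Step 4: a least favorable prior.* Fix $t\in(0,1)$, and put $z'=tz$ and $\mu'=\mu/t^2$. From now on, $\Delta$ is the value of $\Delta_*$ for $(z',\mu')$, and the program refers to $\mu'$. Then
$$
t^5\Delta_*\le\Delta\le\Delta_* .
$$
The upper bound follows from monotonicity. For the lower bound, the substitution $(\Delta,\Psi)\mapsto(t^4\Delta,t^{-4}\Psi)$ does not increase $F_\eta$, and $(\Delta,D)\mapsto(t\Delta,tD)$ multiplies it by $t^2$.

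Consider $F_\eta(\Psi,D)-\eta+\omega\operatorname{tr}\Psi$ for $0<\omega\le1$ and $\eta\in[1/n,\eta_1]$. Choose $\eta_1$ so large that the minimum over $(\Psi,D)$ at $\eta_1$ is below $-1$. The function is convex and coercive in $(\Psi,D)$ and concave in $\eta$. It therefore has a saddle point, at which $\eta<\eta_1$.

Let $u(\omega)$ be the saddle value. It is monotone in $\omega$, and the grid argument of Step 1 gives $|u(0+)-z'^2|\le1/n$. At the saddle point, $\omega\operatorname{tr}\Psi\le2\{u(\omega)-u(\omega/2)\}$. We can thus choose $\omega$ so that
$$
\omega\operatorname{tr}\Psi\le1/n,\qquad F:=F_\eta(\Psi,D)=z'^2+\eta+O(1/n).
$$
Let $\theta\sim N(0,\Psi)$ and $v\sim N(0,I)$ be independent, with $a=Z\theta$ and $d=a+v$. Optimality in $\eta$ gives $\mathrm E\|\Gamma B^\top d\|_L^2\le1$, with equality unless $\eta=1/n$. By (11),
$$
\mathrm E\|A^\top d\|^2=z'^2+O(1/n),\qquad\mathrm E\|\Gamma B^\top d\|_L^2\le1. \tag{17}
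$$

*Step 5: an event of positive prior probability.* The gradient of the objective in $\Psi$ is
$$
\nabla=Z^\top\{\Delta(A+A^\top)-BMB^\top\}Z+\omega I.
$$
The constraints on $\Psi$ are strictly feasible. So there is a multiplier $\nu\ge0$ with $\nabla\succeq\nu G$ and $\operatorname{tr}(\nabla\Psi)=\nu\mu'^2$. It follows that $\theta^\top\nabla\theta=\nu\,\theta^\top G\theta$ almost surely. Using $\Delta I=B^\top+(\Delta I+D)(I+S)^{-1}$, we obtain
$$
\nu\,\theta^\top G\theta=q_1+\eta q_2+2\xi+\omega\|\theta\|^2, \tag{18}
$$
where
$$
q_1=\|A^\top a\|^2,\qquad q_2=\|\Gamma B^\top a\|_L^2,\qquad\xi=a^\top A(\Delta I+D)(I+S)^{-1}a.
$$
By (12), $\Delta\operatorname{tr}(A^\top S)=F+\kappa\operatorname{dg}(A)\ge F$. Also $\operatorname{tr}(BMB^\top S)\le F$. The expectation of (18) therefore satisfies $\nu\mu'^2\ge F$.

By (17), $\mathrm{Var}(\xi)\le\delta^2\|S^{1/2}A\|_F^2/2\to0$. Let $\mathcal E$ be the event that each of $q_1,q_2,\xi$ is within $\iota$ of its mean. By Lemma A.3, $P(\mathcal E)$ stays bounded away from zero for fixed $\iota>0$. On $\mathcal E$, the right side of (18) is at least $\nu\mu'^2-\iota(3+\eta)-1/n$. For $\iota$ small in terms of $t$ and $z$, and $n$ large, it follows that
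$$
(t\theta)^\top G(t\theta)\ge t^4\mu'^2=\mu^2\quad\text{on }\mathcal E. \tag{19}
$$

Decrease $\iota$ so that $t^2(1+\iota)<1$ and $z'':=(z'^2+2\iota)^{1/2}<z$. Let $\varphi(d)$ be the distance from $B^\top d$ to $t^{-1}\mathcal B$, and condition on any $\theta\in\mathcal E$. By (17),
$$
\mathrm E(\|A^\top d\|^2\mid\theta)\le z'^2+\iota+O(1/n),\qquad \mathrm E(\|\Gamma B^\top d\|_L^2\mid\theta)\le1+\iota.
$$
The function $\|A^\top d\|$ is $\delta$-Lipschitz, so it is at most $z''$ with probability tending to one. By Markov's inequality, $\|\Gamma B^\top d\|_L\le1/t$ with probability at least $1-t^2(1+\iota)$. Since $B^\top d=A^\top d+X\Gamma B^\top d$, the event $\varphi(d)\le z''$ has probability bounded away from zero. But $\varphi$ is also $\delta$-Lipschitz, so its conditional variance is at most $\delta^2$. Hence
$$
\mathrm E\{\varphi(d)\mid\theta\}\le z''+o(1)\quad\text{uniformly on }\mathcal E. \tag{20}
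$$

*Step 6: two hypotheses.* Let $\bar b(d)$ be the Euclidean projection of $B^\top d$ on $t^{-1}\mathcal B$, and let $\zeta\sim N(0,I)$ be independent of $(\theta,v)$. Set
$$
\alpha=\pm\Delta,\qquad b=\mp\bar b(d),\qquad\varepsilon=\mp(\Delta I+D)v+\zeta .
$$
On $\mathcal E$, the rescaled data $(td,ty)$ follow an admissible model for large $n$. This uses (19), $t^2(1+\delta)^2\le1$ and $t^2\delta\le\kappa$.

Under the unconditioned prior, $y=\pm\{\Delta a-Dv-\bar b(d)\}+\zeta$. Given $d$, the vector $\Delta a-Dv$ is Gaussian with mean $B^\top d$ and covariance at most $\delta^2I$. The two conditional laws of $y$ thus have opposite means of norm $\varphi(d)$ and a common covariance at least $I$. Their overlap, the integral of the smaller density, is at least $2\Phi(-\varphi(d))$.

Let $Q_\pm$ be the subprobability laws of $(d,y)$ on $\mathcal E$. Apply Lemma A.2 to $y\pm\bar b(d)$, and then use (20) and Jensen's inequality:
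$$
\int\min(dQ_+,dQ_-)\ge\mathrm E\{2\Phi(-\varphi(d))1_{\mathcal E}\}-\delta\ge P(\mathcal E)\{2\Phi(-z'')-o(1)\}.
$$
For large $n$ this exceeds $2\beta P(\mathcal E)$. If an estimator satisfied (6) with $\ell<\Delta$, its sign would distinguish the two hypotheses with both error probabilities at most $\beta$. The overlap would then be at most $2\beta P(\mathcal E)$, a contradiction. Thus $\ell(\kappa_n)\ge t^5\Delta_*$ for large $n$. Letting $t\uparrow1$ completes (i) and (ii).

For (iii), replace $b$ by an independent $N(0,s^2P_X)$ vector and let $s\to\infty$ for fixed $n$. Because $\bar b(d)$ lies in the column space of $X$, the law of $(\theta,d,y)$ approaches in total variation the law obtained by adding that vector to the outcome constructed above. Adding independent noise cannot reduce the overlap, so the lower bound persists. ∎

**Lemma A.3.** *Let $J_1,J_2\succeq0$ have traces at most $C$, and let $g$ be a standard normal vector. For every $\iota>0$,*
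$$
P(|g^\top J_kg-\operatorname{tr}J_k|\le\iota,\ k=1,2)\ge p(\iota,C)>0,
$$
*where $p$ does not depend on the dimension.*

*Proof.* For $0<h<1$, let $\mathcal V$ be spanned by the eigenvectors of $J_1+J_2$ with eigenvalues above $h$. Then $\dim\mathcal V\le2C/h$. The joint range of two real quadratic forms on a vector space is a convex cone (Dines, 1941). Summing over an orthonormal basis of $\mathcal V$, we find $x\in\mathcal V$ with $x^\top J_kx=\operatorname{tr}(J_kP_{\mathcal V})$ for both $k$. It satisfies $\|x\|^2\le2C/h$.

Write $g=g_1+g_2$ with $g_1=P_{\mathcal V}g$. The event $\|g_1-x\|\le h$ has probability bounded below in terms of $h$ and $C$. On it, $|g_1^\top J_kg_1-x^\top J_kx|\le3Ch$. Given such a $g_1$, the remainder $2g_1^\top J_kg_2+g_2^\top J_kg_2$ has mean $\operatorname{tr}\{J_k(I-P_{\mathcal V})\}$ and variance at most $4h\,g_1^\top J_kg_1+2hC\le18Ch$. Take $h$ small and apply Chebyshev's inequality. ∎

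### A.4 Proof of Theorem 3

If the aspect ratio of a standard Gaussian matrix has a positive finite limit other than one, all its nonzero singular values are of order $\sqrt n$ with probability tending to one (Davidson and Szarek, 2001). The same holds for $X$ and $Z$, and we work on that event. By Theorem 1, it suffices to bound $r$.

*Upper bounds.* In (i), take
$$
A=(P_Z-P_X)-\frac{p_z-p_x}{n-p_z}(I-P_Z).
$$
Then $A^\top a=M_0a$ and $a^\top Aa=\|M_0a\|^2\ge n$ on $\mathcal A$.

In (ii), put $W=(ZZ^\top)^{-1}$, so that $\lambda_*$ is of order $n$, and take
$$
A=M_0-\lambda_*(M_0+2P_X)WM_0 .
$$
Since $a^\top Wa\le\|\theta\|^2$, for $\lambda\ge(1+\iota)\lambda_*$ we have
$$
a^\top Aa=\|M_0a\|^2-\lambda_*\{a^\top Wa-a^\top P_XWP_Xa\}\ge n+\iota\lambda_*\|\theta\|^2\ge n+c\|a\|^2 .
$$
In both cases $AX=0$, $\operatorname{tr}A=0$ and $\|A\|\le C$. Rotating the rows of $Z$ preserves its law and conjugates $A$. Given its orthogonal conjugacy class, each $A_{ii}$ is therefore distributed as $u^\top Au$, with $u$ uniform on the sphere. Its second moment is at most $2\|A\|_F^2/n^2$. Hence $\operatorname{dg}(A)=O_p(\sqrt n)$ and $r(A)=O_p(n^{-1/2})$.

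*Lower bound in (ii).* Let $S=k(M_0+sP_X)$. For a small constant $s\in(0,1)$,
$$
\operatorname{tr}\{S(M_0-\lambda W)\}\ge k\iota(n-p_x)/2.
$$
Choose $k\le C$ so that this trace equals $n$. Let $O$ be an orthogonal matrix of eigenvectors of $S^{1/2}(M_0-\lambda W)S^{1/2}$. Put $a=S^{1/2}Ox$, where $x$ has independent random signs, and $\theta=Z^\top Wa$. Then $\theta^\top G\theta=n$, so $a\in\mathcal A$. Moreover, $\mathrm Eaa^\top=S$ and $\|a\|^2\le kn$.

For a small constant $c_1>0$, the vector $b=c_1P_Xa$ lies in $\mathcal B$. For every $A$, we have $\mathrm E\,a^\top Ab=c_1ks\operatorname{tr}(AP_X)$. Therefore
$$
\mathrm E\,a^\top Aa=k\operatorname{tr}A-k(1-s)\operatorname{tr}(AP_X)\le k\operatorname{dg}(A)+\frac{\mathrm E|a^\top Ab|}{c_1s}\le C\,\mathrm EN(A;a,b).
$$
It follows that $r\ge1/C$.

*Lower bound in (iii).* The set $\mathcal B$ contains a ball of radius $c\sqrt n$. It therefore contains $(c/C)a$ for the given $a\in\mathcal A$, and $r\ge c/C$. ∎
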